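# Löwner–Heinz theorems for stochastic orders between convolutions of gamma and negative binomial random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two finite sums of independent gamma variables are stochastically ordered. We ask whether they remain ordered when one function is applied to all the rates and the shapes are kept. We show that every operator monotone function preserves the convolution order, and that $(\beta^\gamma-1)/\gamma$ does so if and only if $-2\le\gamma\le1$. Here a constant is added, if necessary, to keep the rates positive. A positive power $\beta^\theta$ preserves the usual stochastic order, or the increasing concave order, if and only if $\theta\le1$. For negative binomial convolutions, a positive power $p^\theta$ of the success probabilities preserves any one of the three orders if and only if $\theta\le1$. No majorization condition on the parameters is assumed.

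## 1. Introduction

Sums of independent gamma or negative binomial variables describe standby systems, aggregate claims and Gaussian quadratic forms. Their distributions are seldom explicit, so they are usually compared through stochastic orders. We consider three orders for nonnegative random variables:

- the *convolution order*: $X_1\le_{conv}X_2$ if $X_2$ is distributed as $X_1+Z$ for some $Z\ge0$ independent of $X_1$;
- the *usual stochastic order*: $X_1\le_{st}X_2$ if $P(X_1\le x)\ge P(X_2\le x)$ for all $x$;
- the *increasing concave order*: $X_1\le_{icv}X_2$ if $E(x-X_1)_+\ge E(x-X_2)_+$ for all $x$.

Each implies the next, and the last implies $Ee^{-sX_1}\ge Ee^{-sX_2}$ for $s\ge0$.

Let $G_{\alpha,\beta}$ be gamma with shape $\alpha>0$ and rate $\beta>0$. Let $N_{\alpha,p}$ be negative binomial with shape $\alpha$ and success probability $p=1-q\in(0,1)$. Thus
$$Ee^{-sG_{\alpha,\beta}}=(1+s/\beta)^{-\alpha},\qquad Ez^{N_{\alpha,p}}=\Big(\frac p{1-qz}\Big)^\alpha .$$
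With independent summands, write
$$\mathcal G_r=\sum_{i=1}^{n_r}G_{\alpha_{ri},\beta_{ri}},\qquad \mathcal N_r=\sum_{i=1}^{n_r}N_{\alpha_{ri},p_{ri}},\qquad r=1,2 .$$

Zhang [14] obtains $\le_{conv}$ from a reverse-coupled majorization of shapes and rates, and $\le_{st}$ from the same condition on shapes and logarithms of rates. He observes that the first condition implies the second because the logarithm is increasing and concave. So his sufficient condition survives a change of the rates. In this article we ask whether *the orders themselves* do, and in particular which powers preserve them. The model is the Löwner–Heinz theorem: a positive power preserves the order between positive semidefinite matrices exactly when the exponent is at most $1$.

Let $\mathcal G_r^\phi$ and $\mathcal N_r^\phi$ be obtained by replacing every $\beta_{ri}$ by $\phi(\beta_{ri})$ and every $p_{ri}$ by $\phi(p_{ri})$. For $\phi(x)=x^\theta$ we write $\mathcal G_r^{(\theta)}$ and $\mathcal N_r^{(\theta)}$. We say that $\phi:(0,\infty)\to\mathbb R$ *preserves the convolution order* if, for all pairs of gamma convolutions,
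$$\mathcal G_1\le_{conv}\mathcal G_2\implies\mathcal G_1^{\phi+C}\le_{conv}\mathcal G_2^{\phi+C}.$$
Here $C$ is a constant that makes the new rates positive. By Lemma 2.1, its choice does not matter.

**Theorem 1.1.**

1. Every operator monotone function on $(0,\infty)$ preserves the convolution order.
2. The function $\phi_\gamma(\beta)=(\beta^\gamma-1)/\gamma$, with $\phi_0=\log$, preserves the convolution order if and only if $-2\le\gamma\le1$.
3. Let $\theta>0$, and let $\le$ be any one of $\le_{conv}$, $\le_{st}$, $\le_{icv}$. The implication
$$\mathcal G_1\le\mathcal G_2\implies\mathcal G_1^{(\theta)}\le\mathcal G_2^{(\theta)}$$
holds for all pairs if and only if $\theta\le1$. The same is true with $\mathcal N_r$ in place of $\mathcal G_r$.
4. We have $\mathcal G_1^{(\theta)}\le_{st}\mathcal G_2^{(\theta)}$ for every $\theta>0$ if and only if
$$\sum_i\alpha_{1i}(x-\log\beta_{1i})_+\le\sum_i\alpha_{2i}(x-\log\beta_{2i})_+\quad\text{for all }x\in\mathbb R.\tag{1.1}$$

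When $n_1=n_2$ and all shapes are equal, (1.1) is the classical weak majorization condition $\log\vec\beta_1\prec^w\log\vec\beta_2$ of [7]. Part (4) therefore identifies exactly which stochastic comparisons that condition detects.

The convolution order is treated in Section 4, using a positivity result for power series from Section 3. The other two orders need a different argument, a maximum principle, which is given in Section 5. As in [14], we work with negative binomial variables first and then pass to gamma variables.

## 2. Definitions

List the rates of $\mathcal G_1$ and $\mathcal G_2$ together as $b_1,b_2,\dots$. Give $b_i$ a *signed shape* $c_i$, equal to its shape if it comes from $\mathcal G_2$ and to minus its shape if it comes from $\mathcal G_1$. Put
$$\Lambda(s)=\prod_i(s+b_i)^{-c_i},\qquad \Lambda^\phi(s)=\prod_i(s+\phi(b_i))^{-c_i},\qquad\rho=\sum_ic_i .$$
For a pair $\mathcal N_1,\mathcal N_2$ we use $p_i,q_i,c_i$ in the same way. Dividing the generating functions gives
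$$\mathcal N_1\le_{conv}\mathcal N_2\iff\prod_i(1-q_iz)^{-c_i}\text{ has nonnegative Taylor coefficients}.\tag{2.1}$$

A function on a half-line $(s_0,\infty)$ is *completely monotone* (CM) if its $k$-th derivative has the sign $(-1)^k$, weakly, for every $k\ge0$. Equivalently, it is the Laplace transform of a positive measure on $[0,\infty)$. Finite pointwise limits of CM functions are CM.

**Lemma 2.1.**

(a) Let the $b_i$ be real. If $\Lambda$ is CM on some half-line, then it is CM on $(-\min b_i,\infty)$. For positive $b_i$, this property is equivalent to $\mathcal G_1\le_{conv}\mathcal G_2$. In particular, the convolution order is unaffected by a common translation that keeps the rates positive.

(b) If $\Lambda$ is CM, then $\rho\ge0$. If in addition $\rho=0$, then $\sum_ic_ib_i\le0$.

(c) A sufficient condition for $\mathcal G_1\le_{conv}\mathcal G_2$ is
$$\sum_ic_ie^{-b_ix}\ge0\quad\text{for all }x>0.\tag{2.2}$$

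*Proof.* (a) A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [12, Chapter II], and $\Lambda$ is analytic for $\operatorname{Re}s>-\min b_i$. This proves the first claim. For positive rates, $\Lambda(s)/\Lambda(0)$ is the ratio of the Laplace transforms of $\mathcal G_2$ and $\mathcal G_1$, which proves the second.

(b) As $s\to\infty$,
$$0\le-\Lambda'(s)/\Lambda(s)=\rho s^{-1}-s^{-2}\sum_ic_ib_i+O(s^{-3}).$$

(c) Take $Z$ infinitely divisible, with no drift and with Lévy density $x^{-1}\sum_ic_ie^{-b_ix}$. ∎

A real function $\phi$ on $(0,\infty)$ is *operator monotone* if $A\le B$ implies $\phi(A)\le\phi(B)$ for positive definite matrices of every size. By Löwner's theorem [2, Chapter V], these are the functions
$$\phi(\beta)=\phi(1)+\int_{[0,1]}\frac{\beta-1}{1+t(\beta-1)}\,\nu(dt),\tag{2.3}$$
where $\nu$ is a finite positive measure. They include $\log\beta$ and $\beta^\theta$ for $0<\theta\le1$.

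**Lemma 2.2.** For $\lambda>0$, let $\mathcal N_{r,\lambda}$ be the negative binomial convolution with shapes $\alpha_{ri}$ and success probabilities $\beta_{ri}/(\lambda+\beta_{ri})$. Each of the three orders passes from $\mathcal G_1,\mathcal G_2$ to $\mathcal N_{1,\lambda},\mathcal N_{2,\lambda}$. For every $\theta>0$, the variable $\lambda^{-\theta}\mathcal N_{r,\lambda}^{(\theta)}$ converges in distribution to $\mathcal G_r^{(\theta)}$ as $\lambda\to\infty$.

*Proof.* Let $\Pi$ be an independent Poisson process of rate $\lambda$. Then $\mathcal N_{r,\lambda}$ is distributed as $\Pi(\mathcal G_r)$. Independence and stationarity of increments give the claim for $\le_{conv}$. If a bounded sequence $\psi$ is increasing, or increasing and concave, then so is $x\mapsto E\psi(\Pi(x))$. This gives the other two orders. The limit follows from
$$Ee^{-s\epsilon N_{\alpha,p}}=\big(1+\tfrac qp(1-e^{-s\epsilon})\big)^{-\alpha},$$
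with $\epsilon=\lambda^{-\theta}$ and $p=(\beta/(\lambda+\beta))^\theta$. ∎

## 3. Products with Nonnegative Coefficients

We need an auxiliary fact of Bessis–Moussa–Villani type.

**Lemma 3.1.** Let $A,B$ be positive semidefinite $d\times d$ matrices, and let $r_1(z),\dots,r_d(z)$ be the eigenvalues of $A+zB$. For nonnegative integers $\mathbf k=(k_1,\dots,k_d)$,
$$M_{\mathbf k}(z)=\sum_{\sigma\in S_d}\prod_{j=1}^dr_j(z)^{k_{\sigma(j)}}$$
is a polynomial with nonnegative coefficients.

The case $\mathbf k=(k,0,\dots,0)$ is Stahl's theorem [11] in the form given by Lieb and Seiringer [5], who also treated elementary symmetric functions [6]. The lemma is only a tool here, and we claim no novelty for it. The appendix gives a full proof. It adapts Stahl's idea, as presented by Eremenko [4], of cutting along the curves on which the exponent is real.

**Proposition 3.2.** Let $q_i\in(0,1)$ and $c_i\in\mathbb R$ be finitely many numbers such that $f(z)=\prod_i(1-q_iz)^{-c_i}$ has nonnegative Taylor coefficients. Let
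$$h(q)=\int_{[0,1]}\frac q{1-tq}\,\nu(dt),$$
where $\nu$ is a finite positive measure. Then $\prod_i(1-h(q_i)z)^{-c_i}$ has nonnegative Taylor coefficients.

*Proof.* The coefficients are polynomials in the numbers $h(q_i)$, so by approximation we may take $\nu=\sum_{j=1}^dw_j\delta_{t_j}$. Put $A=\operatorname{diag}(t_1,\dots,t_d)$ and $B=(\sqrt{w_jw_l})_{j,l}$. The determinant formula for a rank one perturbation gives
$$1-zh(q)=\frac{\det(I-q(A+zB))}{\det(I-qA)}=\prod_j\frac{1-qr_j(z)}{1-qt_j}.$$
For small real $z$ and $q=q_i$, all these factors are positive. Hence
$$\prod_i(1-h(q_i)z)^{-c_i}=\prod_j\frac{f(r_j(z))}{f(t_j)}.$$
Write $f(z)=\sum_ka_kz^k$. Its radius of convergence exceeds $1$, and $\|A\|\le1$. Therefore, uniformly in a complex neighborhood of $0$,
$$\prod_jf(r_j(z))=\frac1{d!}\sum_{\mathbf k}a_{k_1}\cdots a_{k_d}M_{\mathbf k}(z).$$
Since $f(t_j)>0$, the result follows from Lemma 3.1. ∎

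## 4. The Convolution Order

**Theorem 4.1.** Let $\phi$ be operator monotone, with $\phi(1)=1$ and $0<\phi(p_{ri})<1$ for all $r,i$. Then
$$\mathcal N_1\le_{conv}\mathcal N_2\implies\mathcal N_1^\phi\le_{conv}\mathcal N_2^\phi .$$

*Proof.* By (2.3), $1-\phi(1-q)=h(q)$ with $h$ as in Proposition 3.2. Apply that proposition and (2.1). ∎

**Theorem 4.2.** Every operator monotone function preserves the convolution order between gamma convolutions.

*Proof.* By Lemma 2.1(a), the class of preserving functions is closed under addition of constants and under pointwise limits. Approximate $\nu$ in (2.3) by finitely supported measures on $(0,1]$. It then suffices to treat $\phi=-S$, where
$$S(\beta)=\sum_{j=1}^d\frac{w_j}{\beta+u_j},\qquad w_j>0,\quad u_j\ge0 .$$

Suppose $\mathcal G_1\le_{conv}\mathcal G_2$. Choose $\lambda>\max u_j$ and put $q_i=\lambda/(\lambda+b_i)$ and $t_j=1-u_j/\lambda$. By Lemma 2.2 and (2.1), $\prod_i(1-q_iz)^{-c_i}$ has nonnegative coefficients. Also,
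$$S(b_i)=\sum_j\frac{w_j}\lambda\,\frac{q_i}{1-t_jq_i}.$$
Proposition 3.2 gives numbers $A_k\ge0$ such that, for large $s$,
$$\Lambda^\phi(s)=s^{-\rho}\prod_i\big(1-S(b_i)/s\big)^{-c_i}=\sum_{k\ge0}A_ks^{-\rho-k}.$$
Since $\rho\ge0$, this function is CM on a half-line. Lemma 2.1(a) completes the proof. ∎

Unlike the matrix order, the convolution order has further preservers.

**Proposition 4.3.** The function $-\beta^{-2}$ preserves the convolution order. Hence so does $-\psi^{-2}$ for every positive operator monotone $\psi$.

*Proof.* Let $\mathcal G_2$ be distributed as the independent sum $\mathcal G_1+Z$, and let $Z'$ be an independent copy of $Z$. For small $|w|$,
$$\prod_i(1-w^2b_i^{-2})^{-c_i}=Ee^{w(Z-Z')}=\sum_{k\ge0}\frac{E(Z-Z')^{2k}}{(2k)!}w^{2k}.$$
Take $w=s^{-1/2}$ and multiply by $s^{-\rho}$. For $\phi(\beta)=-\beta^{-2}$, this writes $\Lambda^\phi(s)$ as a nonnegative combination of the CM functions $s^{-\rho-k}$. The second claim follows by composition with Theorem 4.2. ∎

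The next proposition, proved in the appendix, shows that the exponent $-2$ cannot be lowered, even with two summands on each side.

**Proposition 4.4.** There is a constant $C_0>0$ such that, for every sufficiently large integer $\alpha$, for $\delta=C_0\alpha^{-1/2}$ and for every $\eta>0$,
$$G_{\alpha-1,\,1+\eta}+G_{2,\,\delta+\eta}\ \le_{conv}\ G_{\alpha,\,\frac12+\eta}+G_{1,\,\eta}.$$

**Theorem 4.5.** The function $\phi_\gamma$ preserves the convolution order if and only if $-2\le\gamma\le1$.

*Proof.* Multiplying all rates by one positive constant does not affect the order. Thus Theorem 4.2 covers $0\le\gamma\le1$, and Proposition 4.3 with $\psi(\beta)=\beta^{-\gamma/2}$ covers $-2\le\gamma<0$.

By Lemma 2.1(b), a preserving function $\phi$ must satisfy
$$\sum_ic_i\phi(b_i)\le0\quad\text{whenever }\mathcal G_1\le_{conv}\mathcal G_2\text{ and }\rho=0.\tag{4.1}$$
The pair $G_{2,2}$ and $G_{1,1}+G_{1,3}$ satisfies (2.2). For $\gamma>1$ it violates (4.1), by strict convexity.

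Now let $\gamma=-a$ with $a>2$. Then (4.1) requires $\sum_ic_ib_i^{-a}\ge0$. Fix $K>0$ with $(1+1/K)^a<2$, and take the pair of Proposition 4.4 with $\eta=K\delta$. It has $\rho=0$, and
$$\sum_ic_ib_i^{-a}\le2^a\alpha-\big(2(K+1)^{-a}-K^{-a}\big)C_0^{-a}\alpha^{a/2}.$$
The right side is negative for large $\alpha$. ∎

**Remark 4.6.** The generating relations of the reverse-coupled majorization order in [14] all increase $\sum_i\alpha_ie^{-\beta_ix}$. The convolution comparisons obtained there consequently satisfy (2.2), and their remainders $Z$ are infinitely divisible. For such pairs preservation is easy. If $\phi'$ is CM, then $e^{-x\phi}$ is a mixture of exponentials, so (2.2) is preserved.

This argument does not extend to the convolution order itself. Indeed, $-\beta^{-3}$ has a CM derivative but does not preserve the order, by Theorem 4.5.

**Example 4.7.** A small pair outside (2.2) is
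$$G_{2,3}\le_{conv}G_{1,1}+G_{2,10}.$$
Partial fractions show that $81\Lambda$ is the Laplace transform of $e^{-x}\big(4+(77-441x)e^{-9x}\big)$. The bracket has minimum $4-49e^{-18/7}>0$, so the order holds. However, $e^{-x}-2e^{-3x}+2e^{-10x}<0$ at $x=1/5$.

**Remark 4.8.** For $\beta,h_1,\dots,h_m>0$, consider the pair for which the left side of (2.2) is $e^{-\beta x}\prod_j(1-e^{-h_jx})$. Then (4.1) gives
$$\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\phi\Big(\beta+\sum_{j\in J}h_j\Big)\le0 .$$
So every preserving function is completely alternating, and hence has a CM derivative [1, Chapter 4]. The preservers therefore lie strictly between the operator monotone functions and the functions with a CM derivative. We have not determined the whole class.

## 5. The Usual Stochastic Order

Operator monotonicity is not sufficient for $\le_{st}$. For example, $G_{2,2}\le_{st}G_{1,1}+G_{1,4}$ by log-majorization. After adding $1$ to every rate, the two distribution functions behave near $0$ like $9x^2/2$ and $10x^2/2$, so the order fails. We show that powers with exponent at most $1$ nevertheless preserve it.

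We treat $\le_{st}$ and $\le_{icv}$ together, with $\kappa=0$ and $\kappa=1$ respectively. For a negative binomial convolution $\mathcal N$ with generating function $f$, put
$$g(z)=\frac{f(z)}{(1-z)^\kappa}=\sum_{j\ge0}g_jz^j,\qquad F_k=\sum_{j\le k}g_j .$$
All $g_j$ are positive. We have $F_k=P(\mathcal N\le k)$ if $\kappa=0$, and $F_k=E(k+1-\mathcal N)_+$ if $\kappa=1$. The order between $\mathcal N_1$ and $\mathcal N_2$ thus says that
$$\Delta_k:=F_{1,k}-F_{2,k}\ge0\quad\text{for all }k\ge0 .$$
For $\kappa=1$ we also put $\Delta_\infty=\lim_k\Delta_k=E\mathcal N_2-E\mathcal N_1$.

Let every success probability evolve by $p(t)=p^{\exp(-t)}$. With a dot for $d/dt$, this means $\dot p=-p\log p$. Fix $k$ and split $w^{-k}g(w)$, for $0<w<1$, into
$$u(w)=\sum_{j>k}g_jw^{j-k},\qquad v(w)=\sum_{j\le k}g_jw^{j-k}.$$
With a prime for $d/dw$, we have $u'>0$ and $v'\le0$. The following formula is verified in the appendix.

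**Lemma 5.1.**
$$\dot F_k=\int_0^1\Big(\frac{u'v-uv'}{u+v}-\frac{\kappa F_k}{1-w}\Big)\,dw .$$

It implies that two ordered distributions move apart wherever they touch.

**Proposition 5.2.** Suppose that at some time $\Delta_j\ge0$ for all $j$, $\Delta_0>0$ and $\Delta_k=0$. Here $k=\infty$ is allowed if $\kappa=1$. Then $\dot\Delta_k>0$ at that time.

*Proof.* First let $k$ be finite. Since $\Delta_k=0$, summation by parts gives
$$U:=u_1-u_2=(1-w)\sum_{j>k}\Delta_jw^{j-k}\ge0,$$
$$V:=v_1-v_2=(1-w)\sum_{j<k}\Delta_jw^{j-k}>0 .$$
For $0\le\tau\le1$, set $u=u_2+\tau U$ and $v=v_2+\tau V$. These are convex combinations, so $u,v>0$, $u'>0$ and $v'\le0$. Direct differentiation gives
$$\frac\partial{\partial\tau}\,\frac{u'v-uv'}{u+v}=\frac{\partial R}{\partial w}+\frac{u'V-Uv'}{u+v},\qquad R=\frac{Uv-uV}{u+v}.\tag{5.1}$$

The function $R$ tends to $0$ at both ends of $(0,1)$, uniformly in $\tau$. As $w\to0$, use $|R|\le U+uV/v$. Here $u,U\to0$, while $w^kV$ is bounded and $w^kv\ge\min(g_{1,0},g_{2,0})>0$. As $w\to1$, use
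$$R=v\,\frac{f_1-f_2}{\tau f_1+(1-\tau)f_2}-V,$$
together with $f_1(1)=f_2(1)=1$ and $V(1)=0$.

The terms $\kappa F_{r,k}/(1-w)$ in Lemma 5.1 cancel in the difference. Integrating (5.1) therefore gives
$$\dot\Delta_k=\int_0^1\!\!\int_0^1\frac{u'V-Uv'}{u+v}\,d\tau\,dw>0 .$$

Now let $\kappa=1$ and $k=\infty$, so that $\Delta_\infty=\sum_ic_iq_i/p_i=0$. Put
$$\ell(w)=\log\frac{f_1(w)}{f_2(w)}=\sum_ic_i\log\frac{1-q_iw}{p_i}.$$
Since $f_1-f_2=(1-w)^2\sum_j\Delta_jw^j$, we have $\ell>0$ on $[0,1)$. Moreover $\ell(1)=\ell'(1)=0$, and
$$\frac{w\ell'(w)}{1-w}=\frac{\Delta_\infty+w\ell'(w)}{1-w}=\sum_i\frac{c_iq_i}{p_i(1-q_iw)}.$$
Hence
$$\dot\Delta_\infty=\sum_i\frac{c_i\log p_i}{p_i}=-\int_0^1\frac{w\ell'(w)}{1-w}\,dw=\int_0^1\frac{\ell(w)}{(1-w)^2}\,dw>0 .\qquad∎$$

**Theorem 5.3.** Let $0<\theta\le1$, and let $\le$ be $\le_{st}$ or $\le_{icv}$. Then
$$\mathcal N_1\le\mathcal N_2\implies\mathcal N_1^{(\theta)}\le\mathcal N_2^{(\theta)},\qquad \mathcal G_1\le\mathcal G_2\implies\mathcal G_1^{(\theta)}\le\mathcal G_2^{(\theta)} .$$

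*Proof.* Let $T=-\log\theta$. Add to $\mathcal N_2$ an independent summand $N_{\epsilon,p_0}$, where $\epsilon>0$ and $p_0<\min_ip_{1i}$. It suffices to prove the conclusion for this pair and let $\epsilon\to0$.

Now $\Delta_j(0)>0$ for every $j$, including $j=\infty$ if $\kappa=1$. Since $F_{r,0}(t)=F_{r,0}(0)^{\exp(-t)}$, we also have $\Delta_0(t)>0$ for all $t$.

We claim that if some $\Delta_j$ vanishes on $[0,T]$, then there is a first time at which this happens. For $\kappa=1$, the convergence $\Delta_j(t)\to\Delta_\infty(t)$ is uniform on $[0,T]$, because the tails decay geometrically. So $\Delta$ is continuous on the compact space $\{0,1,\dots,\infty\}\times[0,T]$, and the claim follows.

For $\kappa=0$, let $q_*=\max_iq_{1i}$ and $x=(q_0q_*)^{-1/2}$, all evaluated at time $t$. Then $xq_*<1<xq_0$, and
$$P(\mathcal N_1>j)\le x^{-j}f_1(x),\qquad P(\mathcal N_2>j)\ge P(N_{\epsilon,p_0}=j+1)\ge\frac{\epsilon\,p_0^\epsilon\,q_0^{j+1}}{j+1}.$$
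By continuity in $t$, there is an index beyond which every $\Delta_j$ is positive on all of $[0,T]$. Only finitely many indices remain, and the claim follows again.

At the first such time $t_0>0$, all $\Delta_j$ are nonnegative and some $\Delta_k$ vanishes. Since $\Delta_k$ was positive before, $\dot\Delta_k(t_0)\le0$. This contradicts Proposition 5.2 and proves the first implication.

For the second, apply the first to the variables $\mathcal N_{r,\lambda}$ of Lemma 2.2, multiply by $\lambda^{-\theta}$, and let $\lambda\to\infty$. The quantities $P(X\le x)$ and $E(x-X)_+$ converge, so the order passes to the limit. ∎

**Corollary 5.4.** Let $A,B$ be real positive semidefinite matrices and let $\xi$ be a standard Gaussian vector. For $0<\theta\le1$,
$$\xi^{\mathsf T}A\xi\le_{st}\xi^{\mathsf T}B\xi\implies\xi^{\mathsf T}A^\theta\xi\le_{st}\xi^{\mathsf T}B^\theta\xi .$$

*Proof.* We may assume $A,B\ne0$. Each positive eigenvalue $a$ contributes a summand $G_{1/2,\,1/(2a)}$. Apply Theorem 5.3 and rescale both sides. ∎

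**Theorem 5.5.** Let $\le$ be $\le_{st}$ or $\le_{icv}$. The set
$$\Theta=\{\theta>0:\mathcal G_1^{(\theta)}\le\mathcal G_2^{(\theta)}\}$$
is empty, an interval $(0,\theta^*]$, or $(0,\infty)$. The last case occurs if and only if (1.1) holds.

*Proof.* The set $\Theta$ is closed in $(0,\infty)$, so the first assertion follows from Theorem 5.3.

If $\Theta=(0,\infty)$, comparing Laplace transforms gives $\sum_ic_i\log(1+sb_i^{-\theta})\ge0$ for all $s,\theta>0$. Put $s=e^{\theta x}$, divide by $\theta$ and let $\theta\to\infty$. This gives (1.1).

Conversely, (1.1) is invariant under positive powers of the rates, so it suffices to deduce $\mathcal G_1\le_{st}\mathcal G_2$. We use the standard comparison of Lévy tails (see [10]). The Lévy measure of $G_{\alpha,\beta}$ gives $(y,\infty)$ the mass $\alpha T_y(\log\beta)$, where
$$T_y(x)=\int_{ye^x}^\infty\frac{e^{-t}}t\,dt .$$
Since $T_y'(x)=-\exp(-ye^x)$, we have $T_y''>0$ and $T_y(x_0)=\int(x-x_0)_+T_y''(x)\,dx$. By (1.1), the Lévy tail of $\mathcal G_1$ lies below that of $\mathcal G_2$. Represent each $\mathcal G_r$ as the sum of its inverse Lévy tail over the points of one unit rate Poisson process. The two sums are then ordered term by term. ∎

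**Proposition 5.6.** No power $\theta>1$ preserves any of the three orders, either for gamma or for negative binomial convolutions.

*Proof.* Take $\mathcal G_1=G_{3,2}+G_{1,4}$ and $\mathcal G_2=G_{1,1}+G_{3,3}$. The left side of (2.2) is $e^{-x}(1-e^{-x})^3$, so all three orders hold. At $x=\log3$, the right side of (1.1) minus the left side is $\log(8/9)<0$. Thus the set $\Theta$ for $\le_{icv}$ is bounded.

If $\theta>1$ preserved one of the orders, so would every $\theta^j$. This would put every $\theta^j$ in $\Theta$, directly in the gamma case and through Lemma 2.2 in the negative binomial case. That is a contradiction. ∎

Theorem 1.1 now follows from Theorems 4.1, 4.2, 4.5, 5.3 and 5.5 and Proposition 5.6.

**Remark 5.7.** Earlier comparisons of gamma convolutions mostly start from a majorization of the parameters; see [3], [7], [9] and [14]. Pan, Xu and Hu [8] allow general transformations of the weights, but their hypothesis is still a majorization of the transformed weights. Yu [13] gives necessary and sufficient conditions when one side is a single gamma variable. Theorem 5.3 assumes only the order itself, with any number of summands on both sides. For pairs that satisfy (1.1), its conclusion also follows from the comparison of Lévy tails. The new content concerns the remaining ordered pairs.

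## Appendix A. Proofs

*Proof of Lemma 3.1.* Let $D=k_1+\dots+k_d$. A symmetric polynomial in the eigenvalues is a polynomial in the matrix entries. Hence $M_{\mathbf k}(z)=\sum_{j=0}^Dm_jz^j$, with real coefficients that depend continuously on $A$ and $B$. We may therefore assume that both matrices are positive definite. For $z\ge0$ the ordered eigenvalues are positive and increasing, so $m_0,m_1\ge0$. Fix $1\le l\le D-1$. We show that $m_{l+1}\ge0$.

Let $z$ lie in the upper half-plane $\mathbb H$. Testing against a unit eigenvector shows that each eigenvalue has the form $r=a+bz$ with $a,b>0$. The ratios $a/b$ and $b/a$ are bounded by a constant $K$ depending only on $A$ and $B$. In particular $r\in\mathbb H$. Since $|\arg(1+\zeta)|\le2|\operatorname{Im}\zeta|$ for $|\zeta|\le\frac12$,
$$\arg r\le2K|z|\arg z\quad\text{if }|z|\le\tfrac1{2K},\qquad \arg r\ge\Big(1-\frac{2K}{|z|}\Big)\arg z\quad\text{if }|z|\ge2K.\tag{A.1}$$

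Let $H(\zeta)=\operatorname{Im}e^\zeta$ if $\operatorname{Im}\zeta>0$, and $H(\zeta)=0$ otherwise. This function is harmonic off the real axis and equals $\max(\operatorname{Im}e^\zeta,0)$ near it. So it is continuous and subharmonic. With principal logarithms, define
$$\Psi(z)=\sum_{\sigma\in S_d}H\Big(\sum_jk_{\sigma(j)}\log r_j(z)-l\log z\Big),\qquad z\in\mathbb H .$$
The sum does not depend on the labeling of the eigenvalues, and it is continuous. Outside a finite set, the eigenvalues can locally be labeled holomorphically, so $\Psi$ is subharmonic there. Isolated points are removable for continuous subharmonic functions. Hence $\Psi$ is subharmonic on $\mathbb H$.

Its boundary behavior is as follows.

- As $z$ tends to a nonzero real point, the eigenvalues tend to real numbers. Thus each $\operatorname{Im}\big(z^{-l}\prod_jr_j^{k_{\sigma(j)}}\big)$ tends to $0$, and so does $\Psi$.
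- For small $|z|$, every argument of $H$ has negative imaginary part, by (A.1) and $l\ge1$. So $\Psi(z)=0$.
- For large $|z|$, every argument of $H$ has positive imaginary part, by (A.1) and $l<D$. So $\Psi(z)=\operatorname{Im}\big(z^{-l}M_{\mathbf k}(z)\big)$.

Put $Q(z)=\sum_{j>l}m_jz^{j-l}$. The subharmonic function $\Psi-\operatorname{Im}Q$ tends to $0$ at every boundary point of $\mathbb H$, including infinity. By the maximum principle, $\Psi\le\operatorname{Im}Q$. At $z=iy$ with $y>0$ small, this reads $0\le m_{l+1}y+O(y^3)$. Hence $m_{l+1}\ge0$. ∎

*Proof of Proposition 4.4.* Let $a_k=P(N_{\alpha,1/2}=k)$, with $a_k=0$ for $k<0$. Then $\sum_ka_kz^k=(2-z)^{-\alpha}$. There is an absolute constant $c>0$ with $5-4\cos x\ge e^{cx^2}$ on $[-\pi,\pi]$. Fourier inversion therefore gives an absolute constant $C_1$ such that
$$|a_k-a_{k-1}|\le\frac1{2\pi}\int_{-\pi}^\pi|x|\,(5-4\cos x)^{-\alpha/2}\,dx\le\frac{C_1}\alpha .$$
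Take $C_0=2\sqrt{C_1}$, so that $\delta^2/4=C_1/\alpha$. The coefficient of $z^k$ in
$$W(z)=(2-z)^{-\alpha}\,\frac{(1-z+\delta z)^2}{1-z}$$
is
$$a_k-a_{k-1}+2\delta a_{k-1}+\delta^2P(N_{\alpha,1/2}\le k-2).$$
For $k\le\alpha-1$ it is nonnegative, because $a_k/a_{k-1}=(k+\alpha-1)/(2k)\ge1$ when $k\ge1$.

The variable $N_{\alpha,1/2}$ has mean $\alpha$ and variance $2\alpha$. By the central limit theorem, $P(N_{\alpha,1/2}\le\alpha-2)\ge\frac14$ for large $\alpha$. For $k\ge\alpha$ the coefficient is then at least $-C_1/\alpha+\delta^2/4=0$.

It follows that
$$W\Big(\frac1{1+s}\Big)=2^{-\alpha}\,\frac{(s+1)^{\alpha-1}(s+\delta)^2}{(s+\frac12)^\alpha\,s}$$
is CM on $(0,\infty)$. Replace $s$ by $s+\eta$ and apply Lemma 2.1(a). ∎

*Proof of Lemma 5.1.* Write $f(z)=\prod_i(p_i/(1-q_iz))^{\alpha_i}$. Since $\dot p_i=-p_i\log p_i$ and $-\log p_i=\int_0^1q_i(1-q_iw)^{-1}dw$,
$$\frac\partial{\partial t}\,\frac{g(z)}{1-z}=g(z)\sum_i\frac{-\alpha_i\log p_i}{1-q_iz}=\int_0^1g(z)\sum_i\frac{\alpha_iq_i}{(1-q_iz)(1-q_iw)}\,dw.\tag{A.2}$$
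The coefficient of $z^k$ on the left is $\dot F_k$. Each coefficient of the integrand is continuous for $w\in[0,1]$. Put
$$m(z)=\frac{zg'(z)}{g(z)}=\sum_i\frac{\alpha_iq_iz}{1-q_iz}+\frac{\kappa z}{1-z}.$$
The integrand in (A.2) equals
$$\frac{zg'(z)-m(w)g(z)}{z-w}-\frac\kappa{1-w}\,\frac{g(z)}{1-z}.$$
The second term contributes $-\kappa F_k/(1-w)$ to the coefficient of $z^k$.

The numerator of the first term is $\sum_j(j-m(w))g_jz^j$, which vanishes at $z=w$. So the first term contributes
$$\sum_{j>k}(j-m(w))g_jw^{j-k-1}=u'+\frac{k-m(w)}w\,u .$$
Finally, $g(w)=w^k(u+v)$ gives $m(w)=k+w(u'+v')/(u+v)$. The last display therefore equals $(u'v-uv')/(u+v)$. ∎
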